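# The Critical Step Size for Consensus in Moving Neighborhood Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ agents that perform independent lazy random walks on a strongly connected digraph and run a Laplacian protocol, over balanced random links, with the agents at their own node. The known consensus guarantee requires a step size of order $1/n$. Let $\Gamma$ be the largest expected number of visits of the symmetrized walk to its starting node in $n$ steps. We prove that step sizes below $c/\Gamma$ give mean square consensus and that, for reversible walks, step sizes above $C/\Gamma$ give mean square divergence. The constants depend only on a lower bound for the normalized link strengths. A second threshold, which can be much larger, guarantees almost sure consensus. For reversible walks it is sharp in order for the amplification of disturbances. On the two-dimensional torus with as many agents as nodes, the thresholds have orders $1/\log n$ and $1/\log\log n$.

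**Keywords:** moving neighborhood network; step size; stochastic stability; Green function.

## 1. Introduction

A discrete-time consensus protocol has one design parameter, its step size $\varepsilon$. The customary choice keeps $\varepsilon$ below the reciprocal of the largest possible degree [10]. Every update is then a convex combination, and convergence becomes a question of connectivity, even for Markovian topologies [8].

In the moving neighborhood network of Skufca and Bollt [13], agents walk at random on a graph and interact when they meet. The model was analyzed by fast switching and stochastic stability methods in [14, 11, 9]. Shang [12] established almost sure consensus for directed graphs, unreliable unidirectional links and inhomogeneous weights, under the customary restriction. Since all $n$ agents may gather at one node, that restriction forces $\varepsilon=O(1/n)$. Yet if there are as many nodes as agents on a regular graph, a typical agent has $O(1)$ neighbors, and the averaged Laplacian used in fast switching is stable for a constant $\varepsilon$. This leaves open whether the protocol scales: can the step size stay fixed as the network grows, and if not, how fast must it shrink?

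Beyond the convex regime, Wu et al. [15] characterize mean square consensus over Markovian networks by a spectral radius. For moving agents the corresponding matrix has exponential size, and the criterion does not reveal the dependence on the graph. Explicit mean square analyses exploit permutation symmetry in networks that are redrawn independently at each step [3, 1]. They do not see the effect that is decisive here, namely that a crowd of agents can persist.

We determine the critical step size for mean square consensus, up to constants, for every lazy reversible walk and every $n$. It is the reciprocal of the Green function of one walker, truncated at a time equal to the number of agents. The sufficiency half holds on directed graphs too. For a torus with as many agents as nodes, a fixed step size is therefore mean square stable at all sizes only in dimension three or more, and there a small one suffices. We also prove almost sure consensus far beyond this threshold. For reversible walks we locate the step size at which typical trajectories begin to amplify disturbances by arbitrarily high powers of the time horizon.

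The role of recurrence has a precedent in branching and parabolic Anderson models with random walk catalysts [6, 5, 2]. From them we take the idea of confining walkers near a node at a cost measured by the Green function. Those models are positive scalar equations. Our matrices have entries of both signs, and a contraction that vanishes with the size of the network must be shown to outweigh all crowds. We do this with a Hardy inequality for permutation-symmetric quadratic Lyapunov functions that depend on all the positions.

Section 2 describes the model. Section 3 introduces the Green functions and states the results, which are proved in Section 4.

## 2. Problem setup

Let $\bar G$ be a weighted digraph on $\bar V=[m]$, $m\ge2$, whose random walk has transition matrix $Q=(q_{uv})$.

**Assumption 1.** $\bar G$ is strongly connected and the walk is lazy: $q_{uu}\ge1/2$ for all $u$.

Let $\pi$ be the stationary distribution and $\pi_*=\min_u\pi_u$. The walk is *reversible* if $\pi_uq_{uv}=\pi_vq_{vu}$, as on every weighted undirected graph.

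There are $n\ge2$ agents, whose positions $Y(t)=(Y_1(t),\dots,Y_n(t))$ are independent $Q$-walks started from $\pi$. Every configuration has positive initial probability, so almost sure statements hold from all initial positions. For $y\in\bar V^n$ write $I_u(y)=\{i:y_i=u\}$ and $N_u(y)=|I_u(y)|$.

If distinct agents $i,j$ share a node at time $t$, then $a_{ij}(t)=b_{ij}>0$ with probability $p_{ij}$. In all other cases $a_{ij}(t)=0$. Given the walks, the matrices $A(t)=(a_{ij}(t))$ are independent, and the law of $A(t)$ depends only on the configuration $Y(t)$. Its entries may be arbitrarily dependent. As in [12], the links are balanced.

**Assumption 2.** Almost surely, $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.

Starting from a deterministic $X(0)\in\mathbb R^n$, the states follow

$$X_i(t+1)=X_i(t)+\varepsilon\sum_ja_{ij}(t)\big(X_j(t)-X_i(t)\big),\qquad\varepsilon>0.\tag{1}$$

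In matrix form, $X(t+1)=F(t)X(t)$ with $F(t)=I-\varepsilon L(t)$, where $L(t)$ is the Laplacian of $A(t)$. After rescaling $\varepsilon$ we assume

$$b_{ij}\le1,\qquad b_{ij}p_{ij}\ge\kappa>0\qquad(i\ne j).$$

The letters $c,C$ denote positive constants that depend only on $\kappa$.

Put $J=I-\mathbf 1\mathbf 1^T/n$. By Assumption 2 the average state is conserved and $J$ commutes with $F(t)$. The *disagreement* and the *amplification up to time $T$* are

$$\xi(t)=\|JX(t)\|^2,\qquad\mathcal A(T)=\max_{0\le s<t\le T}\|JF(t-1)\cdots F(s)\|,$$

with Euclidean and induced norms. Consensus means $\xi(t)\to0$. The number $\mathcal A(T)$ is the largest factor by which the protocol magnifies a disturbance within the horizon $T$.

**Remark 1.** If $b_{ij}=p_{ij}=1$, a node holding $k$ agents multiplies their deviations from the local mean by $1-\varepsilon k$. Any crowd of more than $2/\varepsilon$ agents thus increases the disagreement among its members.

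## 3. Preliminaries and main results

Functions on $\bar V$ carry the inner product of $L^2(\pi)$, and $\pi(\varphi)=\sum_u\pi_u\varphi(u)$. Let $Q^*$ be the adjoint of $Q$. As in [4], we use the symmetrized walk $S=(Q+Q^*)/2$, which equals $Q$ in the reversible case. Set

$$H=I-S,\qquad\mathcal E(\varphi)=\langle\varphi,H\varphi\rangle=\frac12\sum_{u,v}\pi_uq_{uv}(\varphi(u)-\varphi(v))^2.$$

The matrix $2Q-I$ is stochastic and preserves $\pi$, so it is a contraction. Expanding $(2Q-I)(2Q-I)^*\le I$ gives

$$0\le QQ^*\le S\le e^{-H}.\tag{2}$$

Let $\gamma\in(0,1]$ be the smallest positive eigenvalue of $H$, and put $\delta=\kappa\varepsilon\gamma/(120m)$.

The quantity that governs mean square stability is

$$\Gamma=\max_u\sum_{t=0}^{n-1}S^t(u,u).$$

Typical trajectories require a refinement. For a nonzero function $\omega\ge0$, regarded as a diagonal matrix, let

$$G_\omega(u)=(H+\omega)^{-1}(u,u)=\max_{\varphi\ne0}\frac{\pi_u\varphi(u)^2}{\mathcal E(\varphi)+\pi(\omega\varphi^2)},\tag{3}$$

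and let $G_0(u)=\infty$. The second equality is the Cauchy–Schwarz inequality, and the maximizers are the nonzero multiples of $(H+\omega)^{-1}1_u$. The number $G_\omega(u)$ is the expected time spent at $u$ by the continuous-time $S$-walk started there and killed at rate $\omega$. Define

$$\mathcal W_\ell=\{\omega\ge0:\pi(e^{\ell\omega})\le e^{\ell/n}\}\quad(0<\ell<\infty),\qquad\mathcal W_\infty=\{0\le\omega\le1/n\},$$

$$\Gamma_\ell=\max_u\min_{\omega\in\mathcal W_\ell}G_\omega(u).$$

Each $\mathcal W_\ell$ is compact and convex and contains the constant $1/n$. The minimum is attained, since (3) is lower semicontinuous in $\omega$. Informally, $\Gamma_\ell$ is the size of the largest crowd that can be assembled with probability $e^{-O(\ell)}$ and then maintained with constant probability per step. Write $\ell_*=\log(1/\pi_*)$.

The first two lemmas are elementary.

**Lemma 1.** *Condition on $Y(t)=y$, let $k=N_u(y)\ge2$, and let $z$ be supported on $I_u(y)$ with zero sum. Then*

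$$E\|F(t)z\|^2\le\lambda(k)\|z\|^2,\qquad\lambda(k):=1-2\kappa\varepsilon k+2\varepsilon^2k^2>0.$$

*With probability at least $\kappa/2$, $\|F(t)z\|\ge(\kappa\varepsilon k/2-1)\|z\|$. Moreover, $\|F(t)\|\le1+2\varepsilon n$ always.*

**Lemma 2.** *We have $\Gamma/e\le\Gamma_\infty\le2\Gamma$. The function $\ell\mapsto\Gamma_\ell$ is nondecreasing on $(0,\infty]$, and $\Gamma_\ell/\ell$ is nonincreasing. If $\ell\ge\ell_*$, then $\Gamma_\ell\ge1/2$, and every $\omega\in\mathcal W_\ell$ satisfies $\omega\le3/2$ and $\pi(\omega)\le1/n$.*

The next two contain the stability and instability arguments.

**Lemma 3.** *There is $c>0$ with the following property. If $\ell_*\le\ell\le\infty$ and $\varepsilon\le c/\Gamma_\ell$, then some set $\mathcal C\subset\bar V^n$ with $\pi^{\otimes n}(\mathcal C)\ge1-me^{-\ell}$ satisfies, for all $t$ and $X(0)$,*

$$E\big[\xi(t);\ Y(0),\dots,Y(t-1)\in\mathcal C\big]\le e^{-\delta t}\xi(0).$$

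**Lemma 4.** *There are $c_0=c_0(\kappa)\in(0,1)$ and an absolute constant $K\ge1$ with the following property. Let $Q$ be reversible, $\ell_*\le\ell\le\infty$ and $\varepsilon\Gamma_\ell\ge64/\kappa$. Then for even $t\ge2$,*

$$P\Big(\xi(t)\ge\frac{(c_0\varepsilon\Gamma_\ell)^{2t}}{2n}\,\xi(0)\Big)\ge\frac{\eta\,c_0^t}{2n}.$$

*Here $\eta=e^{-K\ell}$ if $\ell<\infty$, and $\eta>0$ is independent of $t$ and $X(0)$ if $\ell=\infty$.*

We can now state the main results. Both are under Assumptions 1 and 2.

**Theorem 1.** *There are $c,C>0$, depending only on $\kappa$, such that:*

*(a) If $\varepsilon\le c/\Gamma$, then $E\xi(t)\le e^{-\delta t}\xi(0)$ for all $t$. The system (1) reaches consensus exponentially fast, in mean square and almost surely.*

*(b) If $Q$ is reversible and $\varepsilon\ge C/\Gamma$, then $E\xi(t)$ grows exponentially whenever $\xi(0)>0$.*

**Theorem 2.** *There are $c,C>0$, depending only on $\kappa$, such that for every integer $T\ge(n/(\gamma\pi_*))^C$:*

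*(a) If $\varepsilon\le c/\Gamma_{\log T}$, then almost surely the system (1) reaches consensus exponentially fast. Also, $P(\mathcal A(T)\le T^2)\ge1-1/T$.*

*(b) For each $\alpha>0$ there is $C_\alpha$, depending only on $\alpha$ and $\kappa$, such that if $Q$ is reversible and $\varepsilon\ge C_\alpha/\Gamma_{\log T}$, then $P(\mathcal A(T)\ge T^\alpha)\ge1-1/T$.*

**Corollary 1.** *Let $n=m$ be large and let the agents perform lazy simple random walks.*

*(i) On the $d$-dimensional torus with equal sides, let $T$ be a fixed, sufficiently large power of $n$. The two thresholds have the following orders, with constants depending on $d$ and on that power.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $1/\Gamma$ | $n^{-1/2}$ | $1/\log n$ | $1$ |
| $1/\Gamma_{\log T}$ | $\sqrt{\log\log n/\log n}$ | $1/\log\log n$ | $1$ |

*(ii) Let $\bar G$ be any strongly connected digraph in which each node has equal in-degree and out-degree, at most $d_{\max}$. Then consensus is reached almost surely for $\varepsilon\le c(\kappa,d_{\max})\sqrt{\log\log n/\log n}$.*

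**Remark 2.** For $d=1,2$, there is a wide range of step sizes for which the agents agree almost surely while $E\xi(t)\to\infty$. For $d\ge3$, a small fixed step size is stable although the most crowded node typically holds of order $\log n/\log\log n$ agents. In the setting of Remark 1, $\|F(t)\|$ then tends to infinity in probability as $n$ grows.

## 4. Proofs

We repeatedly use the following fact.

(R) A random variable in $[0,1]$ with mean at least $\rho$ is at least $\rho/2$ with probability at least $\rho/2$.

**Proof of Lemma 1.** All sums run over $I_u(y)$. Balance gives $z^TLz=\frac12\sum_{i,j}a_{ij}(z_i-z_j)^2$. Since $\sum_{i,j}(z_i-z_j)^2=2k\|z\|^2$, this quantity lies in $[0,k\|z\|^2]$ and has mean at least $\kappa k\|z\|^2$. By Cauchy–Schwarz,

$$\|Lz\|^2\le k\sum_{i,j}a_{ij}(z_i-z_j)^2\le2k^2\|z\|^2.$$

Expanding $\|z-\varepsilon Lz\|^2$ proves the first claim. The second follows from (R) and $\|Fz\|\|z\|\ge\varepsilon z^TLz-\|z\|^2$. The third holds because $L$ is block diagonal and each block annihilates constants. $\square$

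**Proof of Lemma 2.** For $\ell=\infty$ the minimum is attained at $\omega=1/n$, and

$$G_{1/n}(u)=\sum_{t\ge0}(1+1/n)^{-t-1}S^t(u,u).$$

The first $n$ coefficients are at least $1/e$. Since $0\le S\le I$, the sequence $S^t(u,u)$ is nonincreasing. As $(1+1/n)^{-n}\le1/2$, summing in blocks of length $n$ gives the upper bound.

The sets $\mathcal W_\ell$ decrease with $\ell$ by Jensen's inequality. If $r\ge1$ and $\omega\in\mathcal W_\ell$, then $\omega/r\in\mathcal W_{r\ell}$, and $G_{\omega/r}\le rG_\omega$ by (3). This proves both monotonicity claims.

For $\omega\in\mathcal W_\ell$, Jensen's inequality gives $\pi(\omega)\le1/n$. Also $\omega\le1/n+\ell_*/\ell\le3/2$. Taking $\varphi=1_u$ in (3) now gives $G_\omega(u)\ge1/2$. $\square$

**Proof of Lemma 3.** For each $u$, let $2\omega_u$ minimize $G_\omega(u)$ over $\mathcal W_\ell$. Put

$$M=2\Gamma_\ell\ge1,\qquad\theta=\frac1{10M},\qquad\zeta=\frac{\kappa\varepsilon}3.$$

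The hypothesis says $\varepsilon/\theta\le20c$, so this ratio is as small as we wish. We have $0\le\omega_u\le1$ and the Hardy inequality

$$\pi_u\varphi(u)^2\le M\big(\mathcal E(\varphi)+\pi(\omega_u\varphi^2)\big)\quad\text{for all }\varphi.\tag{4}$$

Taking $\varphi=1$ shows that $n\pi_u\le M$.

Call $u$ *calm* in $y$ if $\sum_i\omega_u(y_i)\le1$, and let $\mathcal C$ consist of the configurations in which all nodes are calm. For finite $\ell$, Markov's inequality shows that $u$ fails to be calm with probability at most $e^{-2\ell}\pi(e^{2\ell\omega_u})^n\le e^{-\ell}$. For $\ell=\infty$, all nodes are always calm.

*Step 1: a symmetric Lyapunov function.* Let $\mathcal V$ be the space of maps $f$ from $\bar V^n$ to real symmetric $n\times n$ matrices such that $f(y)\mathbf 1=0$ and

$$f_{\sigma(i)\sigma(j)}(y)=f_{ij}(y_{\sigma(1)},\dots,y_{\sigma(n)})\quad\text{for all permutations }\sigma.$$

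Give it the inner product $\langle f,g\rangle=E_\pi\operatorname{tr}(fg)$, where $E_\pi$ averages over $y\sim\pi^{\otimes n}$. Its constant elements are the multiples of $J$, and $\|J\|^2=n-1$ in this norm.

Let $J_u(y)$ be the orthogonal projection onto the zero-sum vectors supported on $I_u(y)$. Take $g\in\mathcal V$ and distinct $i,j\in I_u(y)$. The matrix $g(y)$ commutes with the transposition of $i$ and $j$, whose $(-1)$-eigenspace is spanned by $e_i-e_j$. So $e_i-e_j$ is an eigenvector of $g(y)$. Its eigenvalue is

$$\beta_u(y)=g_{ii}(y)-g_{ij}(y),$$

and by symmetry it is the same for all such pairs. Set $\beta_u=0$ if $N_u\le1$. With $\Pi=I-\sum_uJ_u$, we obtain $g=\Pi g\Pi+\sum_u\beta_uJ_u$. Define a linear operator $U$ on $\mathcal V$ by

$$Ug=\Pi g\Pi+\sum_u\Lambda_u\beta_uJ_u,\qquad\Lambda_u=\lambda(N_u)\,1\{u\text{ is calm}\}.$$

Both $U$ and the entrywise action of $\mathbf Q=Q^{\otimes n}$ preserve $\mathcal V$ and pointwise positive semidefiniteness.

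Balance implies $\Pi F=\Pi$ and $J_uF=FJ_u$. Hence, if $g(y)\ge0$, Lemma 1 gives

$$1_{\mathcal C}(y)\,E\big[F(0)^Tg(y)F(0)\mid Y(0)=y\big]\le(Ug)(y).$$

This requires no symmetry of the $b_{ij}$ or $p_{ij}$. By induction and the Markov property,

$$E\big[\xi(t);\ Y(0),\dots,Y(t-1)\in\mathcal C\mid Y(0)=y\big]\le X(0)^T\big((U\mathbf Q)^tJ\big)(y)\,X(0).$$

The average of $(U\mathbf Q)^tJ$ is $sJ$, where $s=\langle J,(U\mathbf Q)^tJ\rangle/\|J\|^2\le\|U\mathbf Q\|^t$. It remains to prove $\|U\mathbf Q\|\le e^{-\delta}$.

Let $H_i$ be $H$ acting on the coordinate $y_i$, and let $\mathbf H=\sum_iH_i$. Taking tensor powers in (2) gives $\mathbf Q\mathbf Q^*\le e^{-\mathbf H}$. Thus $\|U\mathbf Q\|\le\|Ue^{-\mathbf H/2}\|$, and we estimate the latter norm.

*Step 2: an inequality for one walker.* With $R=e^{-H/4}$, we claim that

$$\pi\big(e^{\theta1_u-\omega_u}(R\varphi)^2\big)\le\pi\big(e^{-\theta1_u}\varphi^2\big)\quad\text{for all }\varphi.\tag{5}$$

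Put $\psi=R\varphi$ and $D_1=\|\varphi\|^2-\|\psi\|^2$. The spectral theorem gives $\mathcal E(\psi)\le2D_1$ and $\|\varphi-\psi\|^2\le D_1$. By (4),

$$\begin{aligned}2\theta\pi_u\psi(u)^2+\theta\pi_u\varphi(u)^2&\le4\theta\pi_u\psi(u)^2+2\theta D_1\\&\le(8\theta M+2\theta)D_1+4\theta M\pi(\omega_u\psi^2)\\&\le D_1+\tfrac12\pi(\omega_u\psi^2).\end{aligned}$$

Since $e^{\theta1_u-\omega_u}\le1+2\theta1_u-\omega_u/2$ and $e^{-\theta1_u}\ge1-\theta1_u$, this proves (5).

Inequality (5) says that $e^{(\theta1_u-\omega_u)/2}Re^{\theta1_u/2}$ is a contraction. Its tensor powers are therefore contractions too.

*Step 3: the effect of one node.* Suppose $y_i=y_j=u$ with $i\ne j$. Write $k=N_u(y)$ and $\Omega=\sum_{l\ne i,j}\omega_u(y_l)$. We claim that

$$\frac{\Lambda_u^2-1}k\le\zeta\big(e^{\theta(k-2)-\Omega}-3e^{-\theta(k-2)}\big).\tag{6}$$

Note first that

$$ke^{-\theta(k-2)}\le2+1/\theta\le3/\theta.\tag{7}$$

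If $u$ is not calm, the left side of (6) is $-1/k$, and (7) proves (6) once $9\zeta\le\theta$.

If $u$ is calm and $x:=\varepsilon k\le\kappa/2$, then $\Lambda_u^2\le\lambda(k)\le1-\kappa x$. The left side is at most $-3\zeta$, which suffices.

If $u$ is calm and $x>\kappa/2$, then $\Omega\le1$, and it is enough that

$$\frac{(1+2x^2)^2}x+\kappa\le\frac\kappa3\,e^{(\theta/\varepsilon)x-2}.$$

This holds for all $x>\kappa/2$ when $\theta/\varepsilon$ exceeds a constant depending on $\kappa$.

*Step 4: motion compensates for crowds.* Fix $f^0\in\mathcal V$ and set

$$f=e^{-\mathbf H/4}f^0,\qquad g=e^{-\mathbf H/4}f,\qquad D=\|f^0\|^2-\|g\|^2.$$

Then $D\ge\|f^0\|^2-\|f\|^2\ge\frac12\langle f,\mathbf Hf\rangle$. For a family $z=(z_{ij})_{i\ne j}$ of functions on $\bar V^n$, define a seminorm by

$$[z]^2=\sum_u\sum_{i\ne j}E_\pi\big[1\{y_i=y_j=u\}\,e^{-\theta(N_u-2)}z_{ij}^2\big].$$

With $R_i=e^{-H_i/4}$, let

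$$h_{ij}=g_{ii}-g_{ij},\qquad\tilde h_{ij}=R_iR_j(f_{ii}-f_{ij}),$$

so that $h_{ij}=\big(\prod_{l\ne i,j}R_l\big)\tilde h_{ij}$. At an occupied node, $J_u$ has rank $N_u-1$. Therefore

$$\|Ug\|^2-\|g\|^2=\sum_u\sum_{i\ne j}E_\pi\Big[1\{y_i=y_j=u\}\frac{\Lambda_u^2-1}{N_u}h_{ij}^2\Big].$$

Apply (6), and then the tensor power of (5) in the $n-2$ coordinates other than $i,j$. This yields

$$\|Ug\|^2-\|g\|^2\le\zeta\big([\tilde h]^2-3[h]^2\big)\le\zeta\big(2[\tilde h-h]^2-[h]^2\big).\tag{8}$$

Now decompose

$$\tilde h_{ij}-h_{ij}=(R_i-e^{-\mathbf H/4})f_{ii}+(R_j-I)R_if_{ii}-(R_iR_j-e^{-\mathbf H/4})f_{ij}.$$

The $H_l$ commute, and $(1-e^{-x/4})^2\le x/4$ for $x\ge0$. Hence each of the operators

$$(R_i-e^{-\mathbf H/4})^2,\qquad\sum_{j\ne i}(R_j-I)^2R_i^2,\qquad(R_iR_j-e^{-\mathbf H/4})^2$$

is at most $\mathbf H/4$. The first term of the decomposition does not depend on $j$, and by (7) its weights, summed over $j$ and $u$, total at most $3/\theta$. For the other two terms we bound the weight, summed over $u$, by $1$. It follows that

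$$[\tilde h-h]^2\le\frac34\Big(\frac3\theta+1\Big)\langle f,\mathbf Hf\rangle\le\frac{6D}\theta.$$

When $\zeta\le\theta/24$, inequality (8) becomes

$$\|Ug\|^2\le\|f^0\|^2-\tfrac12D-\zeta[h]^2.\tag{9}$$

*Step 5: strict contraction.* Write $f^0=sJ+f'$ and $g=sJ+g'$, where $f'$ and $g'$ have mean zero. Then

$$\|g'\|^2\le\|f'\|^2\le D/(1-e^{-\gamma})\le2D/\gamma.$$

We have $h_{ij}=s+h'_{ij}$ with $h'_{ij}=g'_{ii}-g'_{ij}$. Denoting by $\beta'_u$ the coefficients of $g'$ from Step 1,

$$[h']^2\le E_\pi\sum_uN_u(N_u-1)\beta_u'^2\le n\|g'\|^2.$$

For the constant family $1$, Jensen's inequality and $\theta n\pi_u\le1/10$ give

$$[1]^2\ge n(n-1)\sum_u\pi_u^2e^{-\theta n\pi_u}\ge\frac{n(n-1)}{2m}.$$

Since $s^2[1]^2\le2[h]^2+2[h']^2$, we obtain

$$\|f^0\|^2=s^2(n-1)+\|f'\|^2\le2m[h]^2+5m\|f'\|^2\le2m[h]^2+\frac{10mD}\gamma.$$

As $\zeta,\gamma\le1$, inequality (9) now gives

$$\|Ug\|^2\le\Big(1-\frac{\zeta\gamma}{20m}\Big)\|f^0\|^2\le e^{-2\delta}\|f^0\|^2.$$

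Since $g=e^{-\mathbf H/2}f^0$, this is the required bound. $\square$

**Proof of Lemma 4.** *Step 1: the profile of a crowd.* Choose $u$ attaining the maximum in $\Gamma_\ell$, and let $\omega^*$ be its minimizer. Let $\varphi$ be the positive multiple of $(H+\omega^*)^{-1}1_u$ for which

$$\mathcal E(\varphi)+\pi(\omega^*\varphi^2)=\frac1{2n}.$$

Then $n\pi_u\varphi(u)^2=\Gamma_\ell/2$. Replacing $\varphi$ by $\min(|\varphi|,\varphi(u))$ cannot decrease the ratio in (3), so uniqueness of the maximizer gives $0\le\varphi\le\varphi(u)$.

For $\omega\in\mathcal W_\ell$, the derivative of $G_\cdot(u)$ at $\omega^*$ in the direction $\omega-\omega^*$ is a negative multiple of $\pi((\omega-\omega^*)\varphi^2)$. It is nonnegative by minimality. Hence

$$\pi(\omega\varphi^2)\le\frac1{2n}\quad\text{for all }\omega\in\mathcal W_\ell.\tag{10}$$

In particular $\|\varphi\|^2\le1/2$. Choose $r\in(0,1]$ so that $\psi=\max(\varphi,r)$ has norm $1$. Then

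$$0<\psi\le\psi(u),\qquad\mathcal E(\psi)\le\frac1{2n},\qquad n\pi_u\psi(u)^2\ge\frac{\Gamma_\ell}2.\tag{11}$$

Let $\chi=\max(0,\log\psi^2)$ and $Z=\pi(\psi^2\chi)=\pi(\varphi^2\chi)$. We claim that $Z\le\ell/n$. The inequality $x-1\le x\log x$ gives $\log\pi(e^\chi)\le Z$. If $Z>\ell/n$, then Jensen's inequality puts $\omega=\chi/(nZ)$ in $\mathcal W_\ell$. But $\pi(\omega\varphi^2)=1/n$, contradicting (10).

*Step 2: the crowd persists.* For configurations $y,y'$ let

$$k=N_u(y),\qquad k'=N_u(y'),\qquad k_0=|I_u(y)\cap I_u(y')|.$$

Draw the pairs $(y_i,y_i')$ independently from the symmetric law

$$\nu(v,v')=\frac{\pi_vq_{vv'}\psi(v)\psi(v')}{1-\mathcal E(\psi)}.$$

By (11) and laziness, $k_0$ is binomial with mean $\mu\ge\Gamma_\ell/4\ge1/8$, while $k$ and $k'$ have mean at most $2\mu$. Since $\psi\chi$ is a nondecreasing function of $\psi$, reversibility gives $\langle\psi\chi,(I-Q)\psi\rangle\ge0$. Thus $\sum_i\chi(y_i)$ and $\sum_i\chi(y_i')$ have mean at most $2nZ\le2\ell$.

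The event $k_0\ge\max(2,\mu/4)$ has probability at least $p_0=(1-e^{-1/24})^2$. For $\mu\ge8$ this follows from Chebyshev's inequality. For $\mu<8$, split the agents into two groups of size at least $n/3$ and require one success in each.

Put $K=64/p_0$, and call $(y,y')$ *crowded* if

$$k_0\ge\max(2,\Gamma_\ell/16)\quad\text{and}\quad\max(k,k')\le Kk_0.$$

Let $\Psi(y)=\prod_i\psi(y_i)$. Four applications of Markov's inequality, each losing probability $p_0/8$, show that with probability at least $p_0/2$ the pair is crowded and $\Psi(y)^2,\Psi(y')^2\le e^{K\ell}$.

The kernel $\mathbf P(y,y')=\mathbf Q(y,y')1\{(y,y')\text{ is crowded}\}$ is self-adjoint on $L^2(\pi^{\otimes n})$. The function $g=\Psi1\{\Psi^2\le e^{K\ell}\}$ satisfies $\|g\|\le1$ and

$$\langle g,\mathbf Pg\rangle\ge(1-\mathcal E(\psi))^n\,p_0/2\ge p_0/4.$$

For even $t\ge2$, the spectral theorem and Jensen's inequality give $\langle g,\mathbf P^tg\rangle\ge(p_0/4)^t$. Let $\mathcal B$ be the event that the first $t$ transitions of $Y$ are crowded. Since $\mathbf P$ has nonnegative entries,

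$$P(\mathcal B)=\langle1,\mathbf P^t1\rangle\ge\eta\,(p_0/4)^t,\tag{12}$$

where $\eta=e^{-K\ell}$ for finite $\ell$ and $\eta=1/\max\Psi^2$ otherwise.

*Step 3: the crowd amplifies.* Condition on the numbers of agents crossing each arc, loops included, at each of the first $t$ steps. These counts determine $\mathcal B$, which we assume occurs.

All labeled trajectories with the given counts are equally likely. So $I_u(Y(0))$ is a uniform subset of $[n]$ of its prescribed size. Given also the positions and links through time $s$, the agents that stay at $u$ in the next step form a uniform subset of $I_u(Y(s))$ of the prescribed size. Indeed, all choices have equally many completions, and the likelihood of the past links involves only past positions.

Define the *spread* of a list of $k$ numbers to be the sum of its squared deviations from its mean, which equals $\frac1{2k}\sum_{i,j}(z_i-z_j)^2$. Adding entries cannot decrease the spread. A uniform sublist of size $k_0$ retains on average a fraction $(k_0-1)/(k-1)$ of it.

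Let $V_s$ be the spread of the states $X_i(s)$, $i\in I_u(Y(s))$. By (R), $V_0\ge\xi(0)/(2n)$ with probability at least $1/(2n)$.

At each step, Lemma 1 shows that the update multiplies the spread at $u$ by at least

$$(\kappa\varepsilon\Gamma_\ell/32-1)^2\ge(\kappa\varepsilon\Gamma_\ell/64)^2$$

with conditional probability at least $\kappa/2$. Next, $(k_0-1)/(k-1)\ge1/(2K)$. By (R), the agents that stay retain at least a fraction $1/(4K)$ of the spread, with conditional probability at least $1/(4K)$. Arrivals cannot reduce it. Thus, given the past,

$$V_{s+1}\ge\frac{(\kappa\varepsilon\Gamma_\ell/64)^2}{4K}\,V_s\quad\text{with probability at least }\frac\kappa{8K}.$$

Multiplying these bounds, and using (12) and $\xi(t)\ge V_t$, proves the lemma. $\square$

**Proof of Theorem 1.** By Lemma 2 we may replace $\Gamma$ by $\Gamma_\infty$.

(a) Lemma 3 with $\ell=\infty$ gives the moment bound. It follows that $\sum_te^{\delta t/2}\xi(t)$ has finite expectation, which gives almost sure exponential convergence.

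(b) Lemma 4 with $\ell=\infty$ gives, for even $t\ge2$,

$$E\xi(t)\ge\frac{\eta}{4n^2}\big(c_0^3\varepsilon^2\Gamma_\infty^2\big)^t\xi(0).$$

The base exceeds $2$ when $C$ is large. Odd times follow from $\xi(t+1)\le(1+2\varepsilon n)^2\xi(t)$. $\square$

**Proof of Theorem 2.** Note that $m\le1/\pi_*$. By taking $C$ large, we make $T$ large and make $n$, $m$, $1/\gamma$ and $1/\pi_*$ smaller than any prescribed positive power of $T$.

(a) Take $\ell=4\log T$. Since $\Gamma_\ell\le4\Gamma_{\log T}$, Lemma 3 applies for small $c$, and also $\varepsilon\le1$. The event $\mathcal D$ that $Y(0),\dots,Y(T-1)\in\mathcal C$ fails with probability at most $mT^{-3}$.

Write $B_{s,t}=JF(t-1)\cdots F(s)$. Summing Lemma 3 over the standard basis vectors and using stationarity gives

$$E\big[\|B_{s,t}\|^2;\mathcal D\big]\le ne^{-\delta(t-s)},\qquad0\le s<t\le T.\tag{13}$$

There are at most $T^2$ pairs $(s,t)$, so

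$$P(\mathcal A(T)>T^2)\le mT^{-3}+nT^{-2}\le1/T.$$

We turn to almost sure consensus. As $\Gamma\le n$, Theorem 1(a) covers $\varepsilon\le c_1/n$ for some $c_1=c_1(\kappa)$. For larger $\varepsilon$ we have $\delta\ge T^{-1/2}$, and (13) gives

$$P(\|B_{0,T}\|>1/2)\le mT^{-3}+4ne^{-\sqrt T}\le T^{-2}.$$

Always $\|B_{0,T}\|\le(3n)^T$. Therefore

$$E\log\max\big(\|B_{0,T}\|,\tfrac12\big)\le-\log2+T^{-2}\big(T\log(3n)+\log2\big)<0.$$

The process $(Y(t),A(t))$ is a stationary finite Markov chain, irreducible and aperiodic on its support. So the sequence $(B_{rT,(r+1)T})_{r\ge0}$ is ergodic. Birkhoff's theorem and submultiplicativity show that $\|B_{0,rT}\|$ decays exponentially almost surely. Intermediate times cost only a bounded factor.

(b) Take $\ell=(\log T)/(8K)\ge\ell_*$, so that $\Gamma_\ell\ge\Gamma_{\log T}/(8K)$. Let $t$ be the largest even integer with $c_0^t\ge T^{-1/8}$. Then $t$ is of order $\log T$. For large $C_\alpha$, Lemma 4 gives

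$$P(\|B_{0,t}\|\ge T^\alpha)\ge\frac{T^{-1/4}}{2n}\ge T^{-1/3}.$$

Let $\tau=\lceil\gamma^{-1}\log(2n/\pi_*)\rceil$. The spectral bound $|Q^\tau(u,v)/\pi_v-1|\le e^{-\gamma\tau}/\pi_*$ implies $\mathbf Q^\tau(y,\cdot)\ge\frac12\pi^{\otimes n}$ for every $y$.

Divide $[0,T]$ into blocks of length $\tau+t\le T^{1/3}$. Whatever the past, the last $t$ steps of a block amplify by at least $T^\alpha$ with probability at least $T^{-1/3}/2$. There are at least $T^{2/3}/2$ complete blocks, so all of them fail with probability at most $\exp(-T^{1/3}/4)\le1/T$. $\square$

**Proof of Corollary 1.** In both parts $\pi_u\asymp1/m$, and $m\mathcal E(\varphi)$ is comparable to the sum of $(\varphi(v)-\varphi(v'))^2$ over the edges of the underlying undirected graph. Cauchy–Schwarz along paths gives $\gamma\gtrsim m^{-2}$. Hence Theorem 2 allows $T$ to be a fixed power of $n$. Put $\ell=\log T\asymp\log n$.

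On the torus, the standard estimate $S^t(u,u)\asymp(1+t)^{-d/2}+1/m$ gives the first row of the table. For $d\ge3$, the second row follows from $1/2\le\Gamma_\ell\le2\Gamma$.

*Upper bounds on $\Gamma_\ell$.* Let $B\ni u$ be a set of nodes, each at effective resistance at most $\mathcal R$ from $u$. The function

$$\omega=\frac1\ell\log\Big(1+\frac{\ell}{n\pi(B)}\Big)1_B$$

belongs to $\mathcal W_\ell$. For $v\in B$ we have $\varphi(u)^2\lesssim\varphi(v)^2+\mathcal R\,m\mathcal E(\varphi)$. Averaging over $v$ and using (3),

$$G_\omega(u)\lesssim\mathcal R+\frac{\ell}{|B|\log(1+\ell/|B|)}.$$

A connected set with $|B|\asymp\sqrt{\ell/\log\ell}$ has $\mathcal R\le|B|$, and so $\Gamma_\ell\lesssim\sqrt{\ell/\log\ell}$. This proves (ii) and the upper bound for $d=1$. For $d=2$, resistances in a square of side $r$ are $O(\log r)$ (see [7], Chapters 9 and 10). Taking $r\asymp\sqrt\ell$ gives $\Gamma_\ell\lesssim\log\ell$.

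*Lower bounds on the torus.* Since $\ell\le n$, every $\omega\in\mathcal W_\ell$ satisfies $\sum_v(e^{\ell\omega(v)}-1)\le2\ell$. Let $0\le\varphi\le1$ be supported on $B$, with $\varphi(u)=1$. Jensen's inequality on $B$ and (3) give

$$\frac1{G_\omega(u)}\le m\mathcal E(\varphi)+\sum_{v\in B}\omega(v)\le m\mathcal E(\varphi)+\frac{|B|}\ell\log\Big(1+\frac{2\ell}{|B|}\Big).$$

For $d=1$, take $\varphi(v)=(1-|v-u|/r)_+$ with $r=\sqrt{\ell/\log\ell}$. Both terms are $O(1/r)$. For $d=2$, take $\varphi(v)=(1-\log(1+|v-u|)/\log r)_+$ with $r=\ell^{1/4}$. Both terms are $O(1/\log\ell)$. $\square$

**Remark 3.** The converse statements are proved only for reversible walks. Also, Theorem 2(b) establishes large transient amplification, not almost sure divergence. For $d=1,2$, the second row of the table is thus a lower bound on the order of the step sizes that give almost sure consensus. Whether it is also an upper bound remains open.
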